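# Document-Length Thresholds for Counting Topics via the Hierarchical Dirichlet Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical Dirichlet process (HDP) is the standard Bayesian tool for letting a corpus choose its own number of topics. We determine what it chooses when $D$ documents of length $L$ come from latent Dirichlet allocation with $K$ random topics. With a fixed concentration $\gamma$, the posterior is never consistent. For long documents, the number of spurious topics is asymptotically Poisson, with mean $\gamma\log 2$ when $L$ is polynomial in $D$. Below an explicit polylogarithmic length, it diverges. With a gamma prior on $\gamma$, the posterior is consistent if and only if $L/\log D\to\infty$. At the critical length $L\asymp\log D$, the limit is negative binomial, with a parameter given by a sparse detection boundary.

## 1 Introduction

Latent Dirichlet allocation (LDA) [BNJ03] describes each document as a mixture of $K$ topics, and the user must supply $K$. The HDP topic model [TJBB06] removes this requirement. It makes infinitely many topics available and returns a posterior on the number $T$ that the corpus uses. Its concentration parameter $\gamma$ is either fixed or given a gamma prior. Does this posterior recover $K$ when the corpus really comes from LDA?

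The closest results concern ordinary Dirichlet process mixtures. For a fixed concentration, Miller and Harrison [MH13, MH14] prove that the posterior probability of the true number of components does not tend to one. They conjecture that inconsistency can persist under a prior on the concentration. Yang et al. [YXHJ19] give further bounds, and Ascolani [Asc26] shows that the number of clusters has logarithmic order. In the other direction, Ascolani et al. [ALRZ23] show that a prior on the concentration restores consistency for separated kernels of bounded support.

These analyses do not cover a hierarchical model, where the number of documents and their length are two different sample sizes. For the HDP, Nguyen [Ngu16] proves contraction of the base measure in Wasserstein distance, which does not control the number of atoms. Do et al. [DCTN25] give contraction rates for finite, overfitted LDA. To our knowledge, no limit law for $T$ is known, and consistency under a prior on $\gamma$ has been neither proved nor refuted.

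In this paper, we answer both questions for a fixed vocabulary of size $V>K$ and randomly drawn true parameters. We prove the following.

1. For fixed $\gamma$, the posterior probability of $T=K$ is asymptotically at most $2^{-\gamma}$. If $L=(\log D)^{\rho+o(1)}$ with $\rho$ above an explicit threshold, then $T-K$ is asymptotically Poisson with mean $\gamma\log\frac{2\rho}{\rho-1}$.
2. For fixed $\gamma$ and $\rho<1+2/(V-K)$, the number of topics diverges. The two thresholds coincide when the Dirichlet prior on topics has a bounded density.
3. Under a gamma prior on $\gamma$, we find the limit law of $T$ for every limit of $L/\log D$. Consistency holds exactly when this limit is infinite.

Section 2 states and proves the results, and Section 3 discusses their scope. The appendices contain the supporting estimates.

## 2 Analyzing the Number of Topics in HDP

### 2.1 Notation and Problem Formulation

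| Notation | Definition |
|---|---|
| $D$, $L$, $V$ | Number of documents, document length, vocabulary size |
| $K$, $r=V-K$ | True number of topics, and its codimension |
| $\Delta$ | Simplex of distributions on the vocabulary |
| $H=\mathrm{Dir}(\beta_1,\dots,\beta_V)$ | Prior on a topic |
| $\beta_*$ | $\min\{1,\beta_1,\dots,\beta_V\}$ |
| $\alpha$, $\gamma$ | Document-level and corpus-level concentrations |
| $X$, $T$ | The corpus, and the number of topics it uses |

Given a probability measure $G$ on $\Delta$, a document is generated as follows.

1. Draw *sticks* $v_j=\xi_j\prod_{i<j}(1-\xi_i)$, with $\xi_j$ i.i.d. $\mathrm{Beta}(1,\alpha)$. Give each stick an independent *label* $\phi_j\sim G$.
2. For each of the $L$ words:
   - (a) pick stick $j$ with probability $v_j$;
   - (b) draw the word from $\phi_j$.

The *mean* of the document is $\sum_jv_j\phi_j$, and its *type* is its vector of word frequencies. A stick picked at least once is a *table*, and $T$ is the number of distinct table labels in the corpus. Write $P_G$ for the law of one document or of its type, and $P_G^D$ for the law of the corpus.

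The HDP draws $G\sim\mathrm{DP}(\gamma,H)$. We denote its joint law by $\Pi$. If $G$ is replaced by $F=\sum_{k\le K}u_k\delta_{\mu_k}$, we obtain LDA with topics $\mu_k$ and Dirichlet parameter $\alpha u$. Write $\operatorname{conv}F$ for the convex hull of these topics.

**Assumptions.** The quantities $V,K,\alpha,\beta$ are fixed, with $1\le K<V$. We let $D\to\infty$ with $L\ge4$ and $\log L=D^{o(1)}$. The true parameter $F=(u,\mu)$ is drawn from an arbitrary fixed law with a Lebesgue density, and $X\sim P_F^D$. Limits of posterior quantities are in probability under the law of $(F,X)$.

### 2.2 Main Results and Solution Outline

**Theorem 2.1.** *Fix $\gamma>0$, and suppose that $\log L/\log\log D\to\rho\in[0,\infty]$.*

1. *If $\rho>1+2/(\beta_*r)$, the posterior law of $T-K$ converges in total variation to the Poisson law with mean $\gamma\log\frac{2\rho}{\rho-1}$. For $\rho=\infty$ the mean is $\gamma\log2$.*
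2. *If $\rho<1+2/r$, then $\Pi(T\ge(\log D)^{y}\mid X)\to1$ for every $y<\min\{1,\,1-r(\rho-1)/2\}$.*
3. *For every $\rho$, we have $\Pi(T=K\mid X)\le2^{-\gamma}+o_P(1)$.*

To state the second result, define for $q,\theta\in\Delta$
$$I(q)=\min_{p\in\operatorname{conv}F}\mathrm{KL}(q\|p),\qquad J_\theta(q)=\min_{p\in\operatorname{conv}(\mu_1,\dots,\mu_K,\theta)}\mathrm{KL}(q\|p).$$
For $0\le t<\infty$, let
$$b_t(F,\theta)=\tfrac12+\sup_{q\in\Delta}\Big\{\tfrac12\min(1,tI(q))-tJ_\theta(q)\Big\},\qquad \bar b_t(F)=\int b_t(F,\theta)\,H(d\theta).\tag{1}$$
Set $b_\infty=\bar b_\infty=1$. Informally, a spurious topic $\theta$ becomes detectable at weight $D^{-b_t(F,\theta)}$ when $L=t\log D$.

**Theorem 2.2.** *Give $\gamma$ a gamma prior with shape $a$ and any fixed rate. Put $\nu=K-1+a$, and suppose that $\kappa_D:=L/\log D\to\kappa\in[0,\infty]$. With $\bar b=\bar b_\kappa(F)$,*
$$\sum_{j\ge0}\Big|\Pi(T=K+j\mid X)-\frac{\Gamma(\nu+j)}{\Gamma(\nu)\,j!}\,\bar b^{\,\nu}(1-\bar b)^j\Big|\to0 .$$
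*Moreover, $\frac12\le\bar b<1$ when $\kappa<\infty$. Hence, by passing to subsequences, $\Pi(T=K\mid X)\to1$ if and only if $L/\log D\to\infty$.*

The Poisson mean has a short explanation. For $\rho>1$, put $\zeta=(1-1/\rho)/2$. The corpus has $n\approx\alpha D\log L$ tables, whose sizes are spread evenly on a logarithmic scale. A spurious label is noticed on sticks larger than $\sqrt{\log D/L}\approx L^{-\zeta}$, and there are about $\zeta n$ of these. The other tables follow the prior, which opens a new topic at the $i$-th table with probability about $\gamma/i$. Summing over $\zeta n<i\le n$ gives $\gamma\log(1/\zeta)$.

The proofs compare two masses. We bound from below the prior mass of configurations that are indistinguishable from LDA and have $T=K+j$. We bound from above the prior probability that the corpus resembles a $K$-topic corpus at all. When these bounds match, they determine the posterior.

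**Conventions.** Let $\Theta$ be the open set of parameters with $u_1>\dots>u_K>0$ and with linearly independent topics in the interior of $\Delta$. After relabeling, $F\in\Theta$ almost surely. Define
$$\lambda(dF)=\frac{du_1\cdots du_{K-1}}{u_1\cdots u_K}\prod_kH(d\mu_k).$$
The law of $F$ is absolutely continuous with respect to $\lambda$. It therefore suffices to prove the theorems when $F$ has a positive continuous $\lambda$-density on a compact set $\mathcal F\subset\Theta$, and any one such density will do. We fix $\mathcal F$ from now on.

Positive constants $c,C$ may depend on $\mathcal F$ and on other fixed parameters. A probability is *negligible* if it is $o(D^{-M})$ for every $M$.

For $0<\sigma<\beta_*$, the density of $H$ has an integrable power $1/(1-\sigma)$. Hölder's inequality gives
$$H^{\otimes m}(E)\le C^m\operatorname{vol}(E)^{\sigma},\qquad E\subset\Delta^m.\tag{2}$$

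### 2.3 Structure of the Prior

Write $G=(1-s)F+R$, where $(1-s)F$ consists of the $K$ heaviest atoms of $G$ and the remainder $R$ has mass $s$. In calculations under $\Pi$, the letter $F$ refers to this decomposition. Write $R(g)=\int g\,dR$.

Let $\mathcal L_\gamma$ be the image of $\gamma s^{\gamma-1}ds\otimes\mathrm{DP}(\gamma,H)(dG')$ under $R=sG'$, for $s>0$. Its restriction to $\{s<1\}$ is a probability measure. The next lemma collects classical facts. Its three parts go back to [Wat76], [TVY01] and [BM73], respectively.

**Lemma 2.3.**

1. *On $\{s<(1-s)u_K\}$, the law of $(F,R)$ given $\gamma$ is $\gamma^{K-1}(1-s)^{-1}\lambda(dF)\mathcal L_\gamma(dR)$.*
2. *Let $g\ge1$ be bounded. Then*
$$e^{-R(g)}\mathcal L_\gamma(dR)=\Gamma(1+\gamma)\,e^{-\gamma\int\log g\,dH}\,\mathcal P_g(dR).$$
*Under $\mathcal P_g$, the weights and locations of the atoms form a Poisson process of intensity $\gamma w^{-1}e^{-wg(\theta)}dw\,H(d\theta)$, and $R(g)\sim\mathrm{Gamma}(\gamma,1)$. In particular,*
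$$\mathcal L_\gamma\{R(g)\le z\}=z^\gamma e^{-\gamma\int\log g\,dH}.$$
3. *Fix $F$, draw $R$ from $\mathcal L_\gamma$ on $\{s<1\}$, and draw labels independently from $(1-s)F+R$. The events that the $i$-th label is a new atom of $R$ are independent, with probabilities $\gamma/(\gamma+i)$.*

*Proof.* (1) Stick breaking lists the atoms of a Dirichlet process in size-biased order [Pit06]. The first $K$ weights have density
$$\gamma^K\Big(1-\sum_kw_k\Big)^{\gamma-1}\Big/\prod_{k<K}(1-w_1-\dots-w_k),$$
and the normalized remainder is an independent $\mathrm{DP}(\gamma,H)$. Any $K$ given atoms come first with probability $\prod_kw_k/\prod_{k<K}(1-w_1-\dots-w_k)$. Dividing, ordered $K$-tuples of weights have intensity
$$\gamma^K(w_1\cdots w_K)^{-1}\Big(1-\sum_kw_k\Big)^{\gamma-1}.\tag{3}$$
Substitute $w=(1-s)u$. On the stated set, the selected atoms are necessarily the heaviest.

(2) For $g=1$, this is the gamma-process construction of the Dirichlet process [Fer73]. It follows that, for general $g$ and $f\ge0$, both sides integrate $e^{-R(f)}$ to $\Gamma(1+\gamma)\exp(-\gamma\int\log(f+g)\,dH)$. Taking $f$ proportional to $g$ identifies the law of $R(g)$.

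(3) Replace $F$ by a point mass $\delta_*$ at an extra point. Then $(1-s)\delta_*+R$ is a Dirichlet process with base measure $\delta_*+\gamma H$. Apply its urn scheme. ∎

We will use $\prod_{i\le n}i/(i+\gamma)\sim\Gamma(1+\gamma)n^{-\gamma}$. Also, for fixed $\gamma$, the number $m$ of distinct values among $n$ draws from $G\sim\mathrm{DP}(\gamma,H)$ satisfies
$$\mathbb Ez^m=\prod_{i=0}^{n-1}\frac{i+\gamma z}{i+\gamma}\le Cn^{-\gamma(1-z)},\qquad0\le z\le1.\tag{4}$$

### 2.4 Localization by Low-Order Moments

Assume that $\kappa_D\to\kappa$, and note that $\rho>1$ implies $\kappa=\infty$. Put $\varepsilon=\log D/\sqrt D$. When $\kappa=\infty$, put
$$\tau^2=\frac{\log D}{L}\min\{\log L,\sqrt{\kappa_D}\}.$$
Then $\tau\to0$ and $L\tau^2/\log D\to\infty$. If $\rho>1$, then $\tau=L^{-\zeta+o(1)}$.

Let $A$ be the set of corpora for which some $F'\in\mathcal F$ satisfies the following conditions.

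- **(A1)** The empirical law of the first four words is within $\varepsilon$, in sup norm, of their law under $F'$.
- **(A2)** If $\kappa<\infty$, the number of documents of each type $q$ is within $(\log D)^2(1+\sqrt{DP_{F'}(q)})$ of $DP_{F'}(q)$.
- **(A3)** If $\kappa=\infty$, the type of every document is within $\tau$ of $\operatorname{conv}F'$.

Call a document *strong* if $v_1\ge3/4$, and call its label $\phi_1$ a *leading label*. By the Hoeffding and Bernstein inequalities, the following hold outside a negligible event, uniformly in $G$:

- (A1) and (A2) hold with $G$ in place of $F'$;
- if $\kappa=\infty$, every type is within $\tau$ of its document's mean;
- there are at least $cD$ strong documents.

We discard this exceptional event in all upper bounds. In particular, $P_F^D(A)\to1$ uniformly on $\mathcal F$.

Call $G$ *split* if some ball $U$ of radius $\varepsilon^{1/4}$ satisfies $G(U\setminus\{\theta\})\ge\varepsilon^{1/2}$ for every $\theta$. If $G$ is split, then outside a negligible event $cD$ independent labels include two distinct points within $2\varepsilon^{1/4}$ of each other. Indeed, the first half of the labels contains a point of $U$, and the second half contains another.

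The next lemma starts from the rank-$K$ second moment of LDA [AGH+14]. Cheng et al. [CHL15] bound the number of topics by controlling the perturbation of this matrix. We use the same perturbation to confine $G$ near the span of the topics, and use fourth moments inside the span. Exact determination of linearly independent components from four observations is due to [VS19].

**Lemma 2.4.** *Suppose that the four-word laws of $G$ and $F'\in\mathcal F$ differ by at most $2\varepsilon$. Let $W_k$ be the Voronoi cells of the $\mu'_k$. Then*
$$\int\min_k|\theta-\mu_k'|^2dG\le C\varepsilon,\qquad|G(W_k)-u_k'|\le C\varepsilon,\qquad\Big|\int_{W_k}(\theta-\mu_k')\,dG\Big|\le C\varepsilon.\tag{5}$$
*If $G$ is not split and $D$ is large, then $s\le\delta$ and $|F-F'|\le\delta$, where $\delta=C\varepsilon^{1/4}$.*

*Proof.* Let $e_\alpha$ be the law of the partition of words into tables. Then, as in [DCTN25],
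$$P_G(x)=\sum_{\pi}e_\alpha(\pi)\prod_{S\in\pi}\int\prod_{i\in S}\theta(x_i)\,G(d\theta).\tag{6}$$
The one-block partition has positive probability. By induction on the order, the moments of $G$ up to order four are polynomials in its four-word law. Thus $|\int f\,d(G-F')|\le C\varepsilon$ for polynomials $f$ of degree at most four with bounded coefficients.

Write $\theta=\sum_kl_k(\theta)\mu_k'+y(\theta)$, with $y$ orthogonal to all $\mu_k'$. The second moment of $F'$ vanishes on this orthogonal complement, so $\int|y|^2dG\le C\varepsilon$. The polynomial $f=\sum_{j<k}l_j^2l_k^2$ vanishes at the topics, so $\int f\,dG\le C\varepsilon$.

We claim that $\min_k|\theta-\mu_k'|^2\le C(|y|^2+f)$ on $\Delta$. This is trivial if $\sqrt V|y|\ge1/2$. Otherwise $|\sum_kl_k-1|\le\sqrt V|y|$ shows that some $l_k\ge1/(2K)$. Then $l_j^2\le4K^2f$ for $j\ne k$, and $|l_k-1|\le C(|y|+\sqrt f)$. This proves the claim and the first bound.

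The polynomial $\chi_k=3l_k^2-2l_k^3$ equals $\mathbf 1\{j=k\}$ at $\mu_j'$ and has zero gradient there. Hence $|\chi_k-\mathbf 1_{W_k}|\le C\min_j|\theta-\mu_j'|^2$. Integrating $\chi_k$ and $\chi_k\cdot(\theta-\mu'_k)$ gives the other two bounds.

By Markov's inequality, the ball $U_k$ of radius $\varepsilon^{1/4}$ around $\mu_k'$ has mass $u_k'+O(\varepsilon^{1/2})$. If $G$ is not split, one atom carries all but $\varepsilon^{1/2}$ of this mass. These $K$ atoms are the heaviest, in the correct order. ∎

Let $\mathcal F^\delta$ be the closed $\delta$-neighborhood of $\mathcal F$, so that $\lambda(\mathcal F^\delta)\to\lambda(\mathcal F)$. We can now formalize the comparison described in Section 2.2.

**Lemma 2.5.** *Let $c_D>0$, and let $\psi_0,\psi_1,\ldots\ge0$ be continuous on $\mathcal F$, with continuous positive sum $\psi$. Define*
$$f_j(x)=\frac{\Pi(X=x,\,T=K+j)}{c_D},\qquad Q_j(x)=\int_{\mathcal F}\psi_j(F)P_F^D(x)\,\lambda(dF).$$
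*Suppose that*
$$\sum_x(Q_j(x)-f_j(x))_+\to0\quad\text{for each }j,\tag{L}$$
$$\limsup\ \Pi(X\in A)/c_D\le\int_{\mathcal F}\psi\,d\lambda.\tag{U}$$
*Then $\sum_j|\Pi(T=K+j\mid X)-\psi_j(F)/\psi(F)|\to0$.*

*Proof.* Put $f(x)=\Pi(X=x)/c_D$ and $Q=\sum_jQ_j$. The total masses of the $Q_j$ do not depend on $D$, so (L) can be summed over $j$. This gives $\sum_x(Q-f)_+\to0$. Together with (U) and $Q(A^c)\to0$, it gives $\sum_A|f-Q|\to0$.

Summing (L) over the indices other than $j$ now gives $\sum_A(f_j-Q_j)_+\to0$. Therefore
$$\sum_AQ\,\Big|\frac{f_j}f-\frac{Q_j}Q\Big|\le\sum_A|f_j-Q_j|+\sum_A|f-Q|\to0.$$

Draw the true $F$ with density proportional to $\psi$. Then $Q_j/Q=\mathbb E[\psi_j(F)/\psi(F)\mid X]$. By Lemma 2.4, any $F'$ witnessing $X\in A$ is a consistent estimator of $F$. Hence this conditional expectation is $\psi_j(F)/\psi(F)+o_P(1)$. The limits sum to one, so convergence for each $j$ implies the claim. ∎

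### 2.5 Detection of Spurious Topics

Formula (1) is a sparse-mixture detection boundary of the kind studied in [Ing97, DJ04, CW14, Kot22]. We need a version with an unknown null and infinitely many contaminating atoms. Its proof is in Appendix A.

**Lemma 2.6.**

1. *We have $\frac12\le b_t\le1$. For finite $t$, the function $\bar b_t(F)$ is continuous in $(t,F)$, and $1-\bar b_t(F)\ge c\min\{1,t^{-r/2}\}$ on $\mathcal F$.*
2. *Let $F\in\mathcal F$, $G=(1-s)F+R$ and $Z=\int D^{b_{\kappa_D}(F,\theta)}dR\le1$. Then $\mathrm{TV}(P_G^D,P_F^D)^2\le L^CZ$.*
3. *Write $b=b_{\kappa_D}(F,\cdot)$ if $\kappa<\infty$, and $b=1$ if $\kappa=\infty$. Fix $\eta>0$, and let*
$$B=\{\theta:\ \min_v\theta(v)\ge\eta,\ \operatorname{dist}(\theta,\operatorname{conv}F)\ge\eta\}.$$
*Outside a negligible event, if $X\in A$ and $G$ is not split, then $\int_BD^{b}dR\le D^\eta$.*

### 2.6 Analysis of the Number of Topics for Fixed $\gamma$

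For $\rho>1$, set
$$c_D=\gamma^{K-1}\Gamma(1+\gamma)(\alpha\zeta D\log L)^{-\gamma},\qquad\psi_j=\mathrm{Poi}\big(j;\gamma\log(1/\zeta)\big).\tag{7}$$
Here $\mathrm{Poi}(j;x)=e^{-x}x^j/j!$. Note that $c_D=D^{-\gamma+o(1)}$.

*Proof of Theorem 2.1.* Part (1) follows from Lemma 2.5, with Lemmas 2.7 and 2.8 below.

For part (2), $L$ is at most a power of $\log D$. Choose $M$ so that the bound in Lemma 2.6(2) tends to zero on $\{Z\le(\log D)^{-M}\}$. By Lemmas 2.3(2) and 2.6(1), this set has $\mathcal L_\gamma$-mass at least
$$c_D'=D^{-\gamma}\exp\big((\log D)^{y'}\big)$$
for some $y'>\max\{y,0\}$, uniformly on $\mathcal F$. Put $Q=\int_{\mathcal F}P_F^D\,d\lambda$. Lemma 2.3(1) gives
$$\Pi(X=x)\ge\gamma^{K-1}c_D'\,(Q(x)-e(x)),\qquad e\ge0,\quad\sum_xe(x)\to0.$$
Thus $\Pi(X=x)\ge c\,c_D'Q(x)$ outside a set of vanishing $Q$-mass.

The labels of the first words of the documents are $D$ independent draws from $G$. So (4), with $z=1/\log D$, gives $\Pi(T\le t)\le CD^{-\gamma}(\log D)^t$. For $t=(\log D)^y$ this is $o(c_D')$. Hence $\sum_xQ(x)\,\Pi(T\le t\mid x)\to0$.

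For part (3), we may assume $\rho>1$, by part (2). Work on $\{X\in A,\ T=K\}$, discarding negligible events. Given $G$, fix one $F'$ to which Lemma 2.4 applies. The labels of the first words meet each of its balls $U_k$. Since $T=K$, no two used labels are then close, so $G$ is not split.

Consequently $F\in\mathcal F^\delta$ and $s\le\delta$. All atoms of $F$ are used, so no table has a label from $R$. Lemmas 2.3 and B.1 give
$$\Pi(X\in A,T=K)\le(1+o(1))\,\lambda(\mathcal F)\gamma^{K-1}\Gamma(1+\gamma)(\alpha D\log L)^{-\gamma}=(1+o(1))\,c_D\psi_0\lambda(\mathcal F).$$
Now use the notation of Lemma 2.5 and its proof. This bound and Lemma 2.7 imply $\sum_A|f_0-\psi_0Q|\to0$ and $\sum_x(Q-f)_+\to0$. Hence $f_0/f\le\psi_0+o_P(1)$. Finally, $\psi_0=\zeta^\gamma\le2^{-\gamma}$. ∎

**Lemma 2.7.** *If $\rho>1$, then (L) holds with the choices (7).*

*Proof.* Fix $F\in\mathcal F$ and a small $\eta>0$. Draw $R$ from $\mathcal L_\gamma$ on $\{s<1\}$. First give every stick a label from $F$. Then *flag* each stick with probability $s$ and relabel it from $R/s$. Without the relabeling, the corpus has law $P_F^D$.

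Call a stick *tiny* if its size is below $L^{-1-\eta}$, *middle* if its size lies in $[L^{-1+\eta},L^{-\zeta-\eta})$, and *protected* otherwise. Let $n_0$ and $n_1$ count the protected and middle sticks. Let $\omega_d$ be the fraction of the middle sticks that lie in document $d$. By Lemma B.1, with probability tending to one:

- $n_0\sim\alpha(\zeta+3\eta)D\log L$ and $n_0+n_1\sim\alpha(1+\eta)D\log L$;
- $\sum_d\omega_d^2\le D^{-1/2}$;
- the tiny sticks have total size at most $DL^{-1-\eta/2}$.

Condition on such sticks.

*Probability of the configuration.* Let $E$ be the event that no protected stick is flagged. Let $E_j\subset E$ be the event that, in addition, the middle sticks carry exactly $j$ distinct atoms of $R$. Apply Lemma 2.3(3) with the protected sticks first and the middle sticks next. The Poisson limit for independent rare events gives
$$\Pr(E_j)\sim\Gamma(1+\gamma)\,n_0^{-\gamma}\,\mathrm{Poi}\Big(j;\gamma\log\frac{1+\eta}{\zeta+3\eta}\Big).\tag{8}$$

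*The number of topics.* Given $E$, we have $s\sim\mathrm{Beta}(\gamma,n_0+1)$. So the expected number of flagged middle sticks is bounded. Each is a table except with probability at most $e^{-L^\eta}$. The expected number of words on flagged tiny sticks is at most $\gamma DL^{-\eta/2}/n_0\to0$.

Before relabeling, every atom of $F$ labels at least $cD$ tables with high probability. Since $\Pr(E_j\mid E)$ is bounded below, it follows that $\Pr(T=K+j,\ s\le D^{-1/2}\mid E_j)\to1$.

*The law of the corpus.* The flags on tiny sticks can be ignored, by the previous step. Condition on the original labels, on the number of flagged middle sticks, and on their new labels in random order. Their positions are uniform. At a cost of $o(1)$ in total variation, we can insert them one at a time at independent uniform positions.

One insertion moves one document mean by at most $CL^{-\zeta-\eta}$. Throughout the insertions, all coordinates of all means are at least $c$. The affected document is $d$ with probability $\omega_d$. Cross terms between different documents vanish, so the $\chi^2$-divergence caused by the insertion is at most
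$$\sum_d\omega_d^2\,\exp(CL^{1-2\zeta-2\eta})\le D^{-1/2+o(1)}.$$
Here we used $L^{1-2\zeta-2\eta}=L^{1/\rho-2\eta}=o(\log D)$. The number of insertions is bounded in probability. So, given $E_j$, relabeling changes the law of the corpus by $o(1)$ in total variation.

The value (8) is asymptotically the same for all the stick configurations under consideration. We may therefore average over the sticks, and then integrate over $F$ by Lemma 2.3(1). Letting $\eta\to0$ proves (L). ∎

**Lemma 2.8.** *If $\rho>1+2/(\beta_*r)$, then (U) holds with the choices (7).*

*Proof.* Choose $\sigma<\beta_*$ with $\sigma r\zeta>1/\rho$. Call the corpus *flat* if all document means lie within $2\tau$ of one $(K-1)$-dimensional affine subspace of the affine hull of $\Delta$. By (A3), $X\in A$ implies flatness.

Let $n\ge cD$ be the number of strong documents, and $m$ the number of distinct leading labels. The *pattern* consists of the atom weights of $G$, the sticks, and the index of the atom attached to each stick. Given the pattern, the atom locations are i.i.d. from $H$.

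*Step 1: the cost of flatness.* We show that
$$\Pi(\text{flat}\mid\text{pattern})\le Cz^{(m-K)_+},\qquad z=C\tau^{\sigma r}.\tag{9}$$
Choose one strong document for each distinct leading label, and condition on all other atom locations. The $m$ document means are an affine function of the $m$ leading labels. The coefficient matrix is nonnegative, with diagonal at least $3/4$ and row sums at most one. By Gershgorin's theorem, its eigenvalues have modulus at least $1/2$. So the map has Jacobian at least $2^{-m(V-1)}$.

Each relevant affine subspace is a graph over $K-1$ of the $V-1$ coordinates, described by $Kr$ bounded coefficients. Discretize these coefficients at scale $\tau$. The $m$-tuples near a common subspace then have volume at most $C\tau^{-Kr}(C\tau^r)^m$. Now (2) gives (9). By the choice of $\sigma$, we also have $z\log D\le L^{-c}$.

*Step 2: split measures.* Given the pattern, two distinct leading labels lie within $2\varepsilon^{1/4}$ with probability at most $m^2D^{-c}$, by (2). Take the geometric mean of this bound and (9), and recall that $z\to0$. For every fixed $z_0\in(0,1)$, up to a negligible term, (4) yields
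$$\Pi(X\in A,\ G\text{ split})\le C_{z_0}D^{-c/2}\,\mathbb E[z_0^m;\ n\ge cD]\le C_{z_0}D^{-c/2-\gamma(1-z_0)}.$$
For small $z_0$, this is $o(c_D)$.

By Lemma 2.4, we may now assume $F\in\mathcal F^\delta$ and $s\le\delta$. On this event $\Pi\le(1+o(1))\gamma^{K-1}\mathbb M$. Here $\mathbb M$ draws $F$ from $\lambda$ on $\mathcal F^\delta$, draws $R$ from $\mathcal L_\gamma$ on $\{s<1\}$, and then generates the corpus.

Outside a negligible event, every atom of $F$ is a leading label. Thus $m=K+N$, where $N$ counts the distinct leading labels from $R$.

*Step 3: the case $N\ge1$.* Drop the restriction on the $\mu_k$, so that (9) applies under $\mathbb M$. By Lemma 2.3(3), given $n$, this case has mass at most
$$C\,\mathbb E[z^N;N\ge1]=C\prod_{i\le n}\frac i{i+\gamma}\Big(\prod_{i\le n}\Big(1+\frac{\gamma z}i\Big)-1\Big)\le CD^{-\gamma}z\log D=o(c_D).$$

*Step 4: the case $N=0$, with a large stick labeled from $R$.* Fix a small $\eta>0$, and call a stick *large* if its size is at least $L^{-\zeta+\eta}$. The event $\{N=0\}$ has mass at most $CD^{-\gamma}$. Up to a negligible event, it forces $s\le(\log D)^2/D$.

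For such $s$, the sticks labeled from $R$ in a given document have total size at most $\tau$ with probability $1-o(1)$. Indeed, by Lemma B.1, some stick above $\tau^2$ is labeled from $R$ with probability at most $Cs\log L$. The sticks below $\tau^2$ exceed $\tau$ in total with probability at most $C\tau$.

So, outside a negligible event, for each $k$ there is a strong document with leading label $\mu_k$ and with $R$-mass at most $\tau$. Up to $O(\tau)$, the means of these documents are the images of the $\mu_k$ under a stochastic matrix with diagonal at least $3/4$. Its inverse is bounded and has unit row sums.

It follows that every $\mu_k$ is within $C\tau$ of the subspace witnessing flatness. The $\mu_k$ are uniformly affinely independent. Hence every document mean is within $C\tau$ of their affine hull.

Given $F$ and the pattern, select an atom $\theta$ of $R$ that labels a large stick, and condition on the other locations. The preceding conclusion confines $\theta$ to a slab of width $C\tau L^{\zeta-\eta}=L^{-\eta+o(1)}$. By (2), this case has mass at most $CD^{-\gamma}L^{-c}=o(c_D)$.

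*Step 5: no large stick is labeled from $R$.* By Lemmas 2.3(3) and B.1, the remaining $\mathbb M$-mass is at most
$$(1+o(1))\,\lambda(\mathcal F)\,\Gamma(1+\gamma)\big(\alpha(\zeta-2\eta)D\log L\big)^{-\gamma}.$$
Letting $\eta\to0$ proves (U). ∎

### 2.7 Analysis of the Number of Topics for Random $\gamma$

*Proof of Theorem 2.2.* The bounds on $\bar b$ are in Lemma 2.6(1). The prior density of $\gamma$ is at most $C_0\gamma^{a-1}$, with asymptotic equality as $\gamma\to0$. We apply Lemma 2.5 with
$$c_D=\frac{C_0\Gamma(\nu)}{(\log D)^\nu},\qquad\psi_j=\frac{\Gamma(\nu+j)}{\Gamma(\nu)\,j!}(1-\bar b)^j,\qquad\psi=\bar b^{-\nu}.$$
Fix a small $\eta>0$, and let $b$ and $B$ be as in Lemma 2.6(3).

*Condition (U).* The number $m$ of distinct leading labels satisfies $\mathbb E[m^2\mid\gamma]\le C(1+\gamma\log D)^2$. By (2), up to a negligible term,
$$\Pi(G\text{ split})\le D^{-c}\,\mathbb Em^2=o(c_D).$$
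Let $g=D^b$ on $B$ and $g=1$ elsewhere. In the remaining case, Lemmas 2.4 and 2.6(3) give $F\in\mathcal F^\delta$, $s\le\delta$ and $R(g)\le D^{2\eta}$. Lemma 2.3 then gives
$$\Pi(X\in A)\le o(c_D)+(1+o(1))\,C_0\int_{\mathcal F^\delta}\int_0^\infty\gamma^{\nu-1}D^{-\gamma(\int_Bb\,dH-2\eta)}\,d\gamma\,\lambda(dF).$$
By (2), $H(B^c)\to0$ as $\eta\to0$, uniformly in $F$. The inner integral equals $\Gamma(\nu)[(\int_Bb\,dH-2\eta)\log D]^{-\nu}$. Let $D\to\infty$ and then $\eta\to0$.

*Condition (L).* Now let $g=D^b$ on all of $\Delta$. Let $\mathcal R_j$ be the set of remainders such that:

- $R(g)\le D^{-\eta}$;
- exactly $j$ atoms have weight at least $D^{-1+\eta}$;
- the other atoms have total weight at most $D^{-1-\eta}$.

Uniformly on $\mathcal R_j$, we have $T=K+j$ with probability tending to one. Indeed, with high probability each of the $K+j$ heavy atoms labels the first word of some document. The expected number of tables with any other label is at most $CD^{-\eta}\log L\to0$.

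Also, $\mathrm{TV}(P_G^D,P_F^D)\to0$ uniformly on $\mathcal R_j$. For $\kappa<\infty$, this is Lemma 2.6(2). For $\kappa=\infty$, we have $s\le D^{-1-\eta}$, so with high probability no table is labeled from $R$.

It remains to measure $\mathcal R_j$. Put $\gamma=t/\log D$, with $t$ fixed. Under $\mathcal P_g$:

- the probability of $R(g)>D^{-\eta}$ tends to $1-e^{-\eta t}\le\eta t$;
- the number of atoms above $D^{-1+\eta}$ is Poisson, with mean tending to $t\int(1-\eta-b_\kappa)_+dH$;
- the expected number of atoms with weight in $[D^{-1-2\eta},D^{-1+\eta}]$ is at most $3\eta t$;
- the atoms below $D^{-1-2\eta}$ have expected total weight at most $\gamma D^{-1-2\eta}$.

Since $\mathrm{Poi}(j;\cdot)$ is 1-Lipschitz, Lemma 2.3(2) gives
$$\liminf\mathcal L_\gamma(\mathcal R_j)\ge e^{-t\bar b}\big[\mathrm{Poi}(j;t(1-\bar b))-5\eta t\big].$$
It also gives $\mathcal L_\gamma(\mathcal R_j)\le e^{-t/2}$ for all $t$ and $D$.

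By Lemma 2.3(1), up to an error that is $o(1)$ in $\ell_1$, the function $f_j$ therefore dominates $\int_{\mathcal F}\Psi_D(F)P_F^D\,d\lambda$ for bounded weights $\Psi_D$. By Fatou's lemma, these weights satisfy
$$\liminf\Psi_D\ge\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t\bar b}\big[\mathrm{Poi}(j;t(1-\bar b))-5\eta t\big]dt\ge\psi_j-5\nu2^{\nu+1}\eta.$$
Letting $\eta\to0$ proves (L). ∎

## 3 Discussion and Conclusions

### 3.1 Interpretation

Neither long documents nor a prior on $\gamma$ is enough alone. With $\gamma=1$ and $L$ polynomial in $D$, the posterior probability of the correct number tends to $1/2$, whatever the values of $K,V,\alpha$ and $\beta$. With an exponential prior on $\gamma$ and $L=o(\log D)$, it tends to $2^{-K}$. With the same prior and $L/\log D\to\infty$, it tends to one.

The failure on short documents is not caused by a lack of information. The rank of the second moment already identifies $K$ from two words per document [AGH+14, CHL15].

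### 3.2 Conclusion

We have derived limit laws for the number of topics in the HDP topic model, and a necessary and sufficient condition on document length for consistency under a gamma prior.

The analysis keeps $V$ and $K$ fixed and assumes a correctly specified LDA model with known $\alpha$. It holds in probability over the true parameter, so it makes no claim about a prescribed null set of parameters, such as exactly equal topic weights.

For fixed $\gamma$ and $1+2/r\le\rho\le1+2/(\beta_*r)$, we prove inconsistency but do not identify the limit. This range is a single exponent when all $\beta_v\ge1$. Treating this range, a growing vocabulary, and a prior on $\alpha$ are natural next steps.

## Appendix A: Theoretical Results for the Detection Boundary

### A.1 Probability of a Type

**Lemma A.1.** *Fix at most $K+1$ topics and a type $q$. Let $d(q)$ be the minimum of $\mathrm{KL}(q\|p)$ over their convex hull.*

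1. *If each word is drawn independently from a prescribed one of these topics, then type $q$ has probability at most $e^{-Ld(q)}$.*
2. *Under LDA with these topics and Dirichlet parameters in $[c,C]$, type $q$ has probability at least $L^{-C'}e^{-Ld(q)}$.*

*Proof.* (1) Let $p$ be the average of the $L$ prescribed topics. We may assume $q\ll p$. The product $\prod_i(q/p)(x_i)$ has expectation at most one, by the AM–GM inequality. It equals $e^{L\,\mathrm{KL}(q\|p)}$ on documents of type $q$. Apply Markov's inequality.

(2) Let $p^*$ attain the minimum, with topic proportions $h^*$. Consider the simplex $\{h\ge(1-1/L)h^*\}$. The part of it where every coordinate is at least $1/(2(K+1)L)$ has volume and Dirichlet density at least $L^{-C}$.

On this simplex, every word sequence is at least $(1-1/L)^L\ge1/4$ times as likely as under $p^*$. Under $p^*$, type $q$ has probability at least $(L+1)^{-V}e^{-L\,\mathrm{KL}(q\|p^*)}$ [CT06, Theorem 11.1.4]. ∎

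### A.2 Proof of Lemma 2.6

**Part (1).** The bound $b_t\le1$ is immediate, and $q=\mu_1$ gives $b_t\ge1/2$. The function $\mathrm{KL}(q\|p)$ is uniformly continuous when $p$ stays away from the boundary. So $b_t(F,\theta)$ is jointly continuous for interior $\theta$, and $\bar b_t(F)$ is continuous by dominated convergence.

Let $x=\operatorname{dist}(\theta,\operatorname{conv}F)$. Every $p\in\operatorname{conv}(\mu_1,\dots,\mu_K,\theta)$ is within $x$ of some $p_0\in\operatorname{conv}F$. Jensen's inequality gives
$$\mathrm{KL}(q\|p_0)-2\,\mathrm{KL}(q\|p)\le\log\sum_v\frac{p(v)^2}{p_0(v)}\le Cx^2.$$
Hence $b_t\le\frac12+Ctx^2$. So $b_t\le3/4$ within distance $c\min\{1,t^{-1/2}\}$ of $\operatorname{conv}F$. This neighborhood has $H$-mass at least $c\min\{1,t^{-r/2}\}$.

**Part (2).** Types are sufficient statistics, so we work with their laws. Write $P_G=P^{(0)}+P^{(1)}+P^{(2)}$, according to whether zero, one, or at least two tables are labeled from $R$. Note that $s\le Z/\sqrt D$. We have
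$$|P^{(0)}-P_F|\le LsP_F,\qquad\sum_qP^{(2)}(q)\le L^2s^2,\qquad P^{(1)}(q)\le L\int e^{-LJ_\theta(q)}dR,$$
where the last bound uses Lemma A.1(1). By (1),
$$e^{-LJ_\theta(q)}\le D^{b_{\kappa_D}(F,\theta)}\max\big\{D^{-1},\,(e^{-LI(q)}/D)^{1/2}\big\}.$$
Lemma A.1(2) now gives
$$|P_G(q)-P_F(q)|\le\Big[P^{(2)}(q)+\frac{L^CZ}D\Big]+L^CZ\sqrt{\frac{P_F(q)}D}.$$

If $|p-p'|\le x+y$ with $x,y\ge0$, then $(\sqrt p-\sqrt{p'})^2\le2x+4y^2/p'$. Summing over the at most $(L+1)^V$ types bounds the squared Hellinger distance by $L^CZ/D$. Subadditivity over the $D$ documents finishes the proof.

**Part (3).** Let $F'$ witness $X\in A$. By Lemma 2.4, $|F-F'|\le\delta$.

*The case $\kappa=\infty$.* Suppose that $R(B)>D^{-1+\eta}$. Except with probability $e^{-cD^\eta}$, some document has $v_1\ge1-\eta/4$ and $\phi_1\in B$. Its mean is at distance at least $\eta/2$ from $\operatorname{conv}F$. But (A3) puts every mean within $2\tau+C\delta=o(1)$ of this set, a contradiction.

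*The case $\kappa<\infty$.* Here $L\le C\log D$. We bound $P_G$ from below by (6) and from above by (A2).

Around the $\mu_k'$, take balls $O_k$ of a small fixed radius below $\eta/2$. Choose the radius so that they lie in their Voronoi cells and away from the boundary of $\Delta$. For large $D$, they are disjoint from $B$. By Markov's inequality, (5) remains true with $O_k$ in place of $W_k$.

Taylor's theorem and (5) show that the $G$-average of $\log\theta(v)$ over $O_k$ is at least $\log\mu_k'(v)-C\varepsilon$. By Jensen's inequality, for every nonempty block $S$,
$$\int_{O_k}\prod_{i\in S}\theta(x_i)\,dG\ge e^{-C\varepsilon|S|}\,u_k'\prod_{i\in S}\mu_k'(x_i).$$

In (6), keep the terms in which the first word's table is labeled from $B\cup\bigcup_kO_k$ and all other tables are labeled from $\bigcup_kO_k$. This gives
$$P_G\ge e^{-C\varepsilon L}\Big[P_{F'}+\int_BP'_\theta\,dR\Big].\tag{10}$$
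Here $P_\theta'$ is the law of a document from $F'$ whose first word's table is relabeled $\theta$.

By the urn scheme, the other $L-1$ words follow LDA with topics $(\theta,\mu')$ and Dirichlet parameter $(1,\alpha u')$. Since $\theta(x_1)\ge\eta$, the law $P'_\theta$ dominates $\eta$ times the $L$-word law of this LDA model. Lemma A.1(2) yields $P_\theta'(q)\ge L^{-C}e^{-LJ_\theta'(q)}$, where $I'$ and $J'$ are computed from $F'$.

Condition (A2) holds for both $G$ and $F'$. It follows that $\sqrt{DP_G(q)}\le\sqrt{DP_{F'}(q)}+3(\log D)^2$. Combine this with (10) and with $\varepsilon P_{F'}(q)\le\log D\sqrt{P_{F'}(q)/D}$. We obtain
$$\int_Be^{-LJ_\theta'(q)}dR\le(\log D)^C\max\Big\{\frac1D,\sqrt{\frac{P_{F'}(q)}D}\Big\}.$$
Since $P_{F'}(q)\le e^{-LI'(q)}$, every type $q$ satisfies
$$\int_BD^{\frac12+\frac12\min(1,\kappa_DI'(q))-\kappa_DJ_\theta'(q)}\,dR\le(\log D)^C.$$

Uniformly over $\theta\in B$, the maximum of this exponent over types is $b_{\kappa_D}(F,\theta)+o(1)$. If $\kappa>0$, this follows from uniform continuity, since the types become dense and $|F-F'|\to0$. If $\kappa=0$, both quantities tend to $1/2$. Summing over the polylogarithmically many types gives $\int_BD^b\,dR\le D^{o(1)}$. ∎

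## Appendix B: Tail Bounds for Sticks and Tables

**Lemma B.1.** *For $t\le1/2$, let $N_t$ be the number of sticks of size at least $t$ in one document.*

1. *We have $\mathbb EN_t=\alpha\log(1/t)+O(1)$ and $\mathbb EN_t^2\le C\log^2(1/t)$. The sticks below $t$ have expected total size at most $Ct$. The expected number of tables is at most $C\log L$.*
2. *Suppose that $L\to\infty$, and fix $y,\eta>0$. The corpus has $(1+o_P(1))\alpha yD\log L$ sticks of size at least $L^{-y}$. It has fewer than $(1-\eta)\alpha yD\log L$ of them with negligible probability. Both statements hold for the number of tables, with $y=1$.*

*Proof.* Apply (3) with $\alpha$ in place of $\gamma$. The sticks have one-point intensity $\alpha x^{-1}(1-x)^{\alpha-1}$ and two-point intensity $\alpha^2(xx')^{-1}(1-x-x')^{\alpha-1}$. Integration gives the claims about sticks in (1).

The number of tables in a document is a sum of independent $\mathrm{Bernoulli}(\alpha/(\alpha+i))$ variables, for $0\le i<L$. It has mean $\alpha\log L+O(1)$ and second moment $O(\log^2L)$.

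Chebyshev's inequality gives the first claim in (2). For the lower tail, let $Y_1,\dots,Y_D$ be i.i.d. and nonnegative. The bound $e^{-x}\le1-x+x^2/2$ and Chernoff's method give
$$\Pr\Big(\sum_dY_d\le(1-\eta/2)D\,\mathbb EY\Big)\le\exp\Big(-\frac{\eta^2D(\mathbb EY)^2}{8\,\mathbb EY^2}\Big).$$
For both sticks and tables, the right-hand side is at most $e^{-cD}$. ∎
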